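# Expressive Power of Nonlinear Randomized Signature at Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many neurons the untrained random system $dX=\sum_i\sigma(A_iX+b_i)\,du^i$ needs before a linear readout of its state reproduces a given linear functional of the signature of the $d$-dimensional control $u$. For dense Gaussian weights and a suitably scaled ReLU, softplus or GELU activation, $O(\eta^{-2}\log d)$ neurons give accuracy $\eta$. The bound is uniform over all controls of bounded length and does not depend on a truncation level. When $d$ is large compared with $1/\eta$, no random feature map with a linear readout needs fewer, up to a constant factor. For tanh we obtain polynomial rates at each truncation level, and every non-constant activation whose derivative has bounded variation needs only $O(\log d)$ neurons at a given accuracy. This carries the Johnson–Lindenstrauss theorem of Cuchiero, Gonon, Grigoryeva, Ortega and Teichmann from a linear system forced by the signature to the autonomous nonlinear reservoir.

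The proofs combine Gaussian conditioning, a Gaussian change of variables and chaining along quantized controls.

## 1 Introduction

Learning a controlled dynamical system from data means learning a nonlinear map on a space of paths. The signature of the control, that is, the collection of its iterated integrals, turns this into a linear problem. The price is dimension: a $d$-dimensional control has $d^m$ iterated integrals of order $m$.

Cuchiero, Gonon, Grigoryeva, Ortega and Teichmann [1] proposed to replace the signature by a small random system. In the language of reservoir computing their model has two parts:

- The *reservoir*, called randomized signature, is the solution in $\mathbb R^k$ of
$$dX_t=\sum_{i=1}^d\sigma(A_iX_t+b_i)\,du^i_t, \tag{1}$$
with random, untrained $A_i,b_i$ and a componentwise activation $\sigma$.
- The *readout* is a trained linear functional of $X_t$.

Their main result, [1, Theorem 3.3], concerns a different equation. Let $f$ be a Johnson–Lindenstrauss (JL) map for an $N$ point set $Q$ in the truncated tensor algebra of dimension $n$, so that $k$ is of order $\epsilon^{-2}\log N$. The theorem recovers the signature from
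$$dY_t=\sum_{i=1}^d\Big(n^{-1/2}f\big(f^*(Y_t)e_i\big)+(1-n^{-1/2})f(\mathrm{Sig}_t\,e_i)\Big)du^i_t .$$
This equation is linear, and its forcing term contains the signature that it is meant to replace. The error bound is $\epsilon$ times an expression in $Q$-dependent norms of the signature and of a transported test vector. A discrete-time counterpart is given in [2].

The closest later result is due to Muça Cirone, Orvieto, Walker, Salvi and Lyons [3, Theorem 4.2]. For *linear* Gaussian vector fields and fixed $d$, they show that a uniformly accurate readout exists with probability tending to one as $k\to\infty$. Infinite-width limits of nonlinear systems are studied in [4, 5], where the limit is identified with the signature kernel for the identity activation. Biagini, Gonon and Walter [6] prove universality for nonlinear activations in discrete time with block-structured weights. Glückstad, Muça Cirone and Teichmann [7] reconstruct signature components exactly for vector fields of depth two, using the solutions from all initial values. To our knowledge no published result gives a width at which a single trajectory of the nonlinear system (1), with dense independent weights, reproduces the signature.

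We show that the JL dimension suffices for (1) itself. Take, for example, a sufficiently large absolute multiple of the ReLU and any $N$ unit linear functionals of the untruncated signature. If
$$k\ge C\eta^{-2}\log(2dN/\delta),$$
then with probability $1-\delta$ each functional is reproduced to accuracy $\eta$ by an explicit readout of bounded norm, simultaneously for all controls of length at most $L$ and all times. The constant depends on $L$, but not on $d$ or on the degrees of the functionals. Theorem 3.3 is the general statement, Theorem 3.4 treats specific activations, and Theorem 3.5 is the matching lower bound.

The readout is built from words in the matrices $A_i$, whose near orthogonality also underlies the linear theory [3, 4]. It still works for nonlinear $\sigma$ because, tested against a Gaussian variable, a nonlinear function of a Gaussian vector acts like a linear one. This principle goes back to Bussgang and Brillinger; see [8]. The difficulty is that the state, the readout and the vector fields all depend on the same matrices, and the control may be chosen after seeing them. We resolve this by approximating every reachable state with few matrix-vector products, conditioning on these products, and controlling the remaining dependence by a change of variables.

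## 2 Controlled ordinary differential equations with random vector fields

For coefficient vectors, $|\cdot|_p$ is the $\ell^p$ norm and $|\cdot|=|\cdot|_2$. On the state space $\mathbb R^k$ we use the normalized scalar product $\langle x,y\rangle=\frac1k\,x\cdot y$ and its norm $\|x\|$. Matrices carry the operator norm.

Fix $L>0$. Let $\mathcal U_L$ be the set of absolutely continuous $u:[0,1]\to\mathbb R^d$ with $u_0=0$ and $\int_0^1|\dot u_t|_1\,dt\le L$.

As in [1], $\mathbb A_d$ is the algebra of formal series $w=\sum_Iw_Ie_I$, where $I=i_1\dots i_m$ runs over words and $e_I=e_{i_1}\cdots e_{i_m}$. The elements of degree at most $M$ form $\mathbb A_d^M$. We pair series coefficientwise, write $w_{[m]}$ for the part of degree $m$, and put $w^H=\sum_Iw_{IH}e_I$ for a word $H$. The signature is characterized by
$$\langle w,\mathrm{Sig}_t(u)\rangle=w_\emptyset+\sum_{j=1}^d\int_0^t\langle w^j,\mathrm{Sig}_s(u)\rangle\,du^j_s \tag{2}$$
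for all $w$ of finite degree. For $u\in\mathcal U_L$ it satisfies
$$|\mathrm{Sig}_t(u)_{[m]}|_1\le L^m/m!. \tag{3}$$
By [1, Theorem 2.3], smooth observables of smooth controlled systems are linear functionals of the signature up to a Taylor remainder. These functionals are therefore our targets.

**Definition 2.1.** *Let $K\ge1$. Let $\sigma:\mathbb R\to\mathbb R$ be Lipschitz with almost everywhere derivative*
$$\sigma'(z)=\mu([-\infty,z)), \tag{4}$$
*where $\mu$ is a signed measure on $[-\infty,\infty)$ of total variation at most $K$. Let $b$ be a real random variable with $\mathbb E\exp(\sigma(b)^2/K^2)\le2$. Draw all entries of $A_1,\dots,A_d\in\mathbb R^{k\times k}$ from $N(0,1/k)$, those of $b_1,\dots,b_d\in\mathbb R^k$ from the law of $b$, and those of $X_0\in\mathbb R^k$ from $N(0,1)$, all independently.*

*The* randomized signature *$X(u)$ is the solution of (1) started at $X_0$. We write*
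$$V_i(x)=\sigma(A_ix+b_i),\qquad \mathcal R=\{X_t(u):u\in\mathcal U_L,\ t\in[0,1]\},\qquad R=3e^{4KL}.$$

*Remark* 2.2. Condition (4) says that $\sigma'$ has bounded variation. It holds for the identity, ReLU, leaky ReLU, softplus, GELU, SiLU, tanh and the logistic function. Gaussian biases are admissible for a suitable $K$, and a constant gain on the $A_i$ can be absorbed into $\sigma$.

Throughout, $C$ denotes a constant that depends only on $K$ and $L$ and may change from line to line. Numbered constants are absolute. The probability space is complete.

**Definition 2.3.** *A* scheme with $n$ steps *consists of deterministic letters $i_1,\dots,i_n$ and measurable rules that produce vectors $z_1,\dots,z_n$ and an output in $\mathbb R^k$. The vector $z_r$ may depend on $X_0$, the biases and the products $A_{i_q}z_q$ with $q<r$. The output may depend on $X_0$, the biases and all $n$ products.*

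The next proposition says that all reachable states are well approximated by short schemes from a small deterministic list.

**Proposition 2.4.** *There are an absolute constant $C_1$ and, for $n=1,2,4,\dots$, deterministic families $\mathcal P_n$ of at most $(2d)^{C_1n}$ schemes with at most $4n$ steps each, such that the following holds. If $k\ge C_1\log(2d)$, there is an event $\Omega_0$ of probability at least $1-e^{-k/4}$ on which*
$$\|X_0\|\le2,\qquad\max_i\|A_i\|\le4,\qquad\max_i\|\sigma(b_i)\|\le2K. \tag{5}$$
*Moreover, on $\Omega_0$ every $x\in\mathcal R$ satisfies $\|x\|\le R$ and admits outputs $x^n$ of schemes in $\mathcal P_n$ with*
$$\sum_{n\text{ dyadic},\ n\le k/\log(2d)}\sqrt n\,\|x-x^n\|\le C. \tag{6}$$

The proof is in Appendix B.

## 3 The Johnson–Lindenstrauss dimension suffices for nonlinear randomized signature

We first define the readout. It involves a weight $\phi$, which will be adapted to the activation and does not affect the reservoir.

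**Definition 3.1.** *Let $\phi:\mathbb R\to\mathbb R$ be a bounded, non-zero Borel function. Put $\Phi_i=\mathrm{diag}(\phi(b_i))$, $B_i=\Phi_iA_i$ and $B_I=B_{i_m}\cdots B_{i_1}$. For $w$ of finite degree and $r>0$ define*
$$f(w)=\sum_Iw_IB_IX_0,\qquad c(r)=\mathbb E\big[\phi(b)\,\sigma'(rZ+b)\big],$$
*where $Z$ is standard normal and independent of $b$. Set $c(0)=\lim_{r\downarrow0}c(r)$.*

*For $0<\epsilon<1$, let $T_\epsilon w$ retain the constant term of $w$ and, in each degree $m\ge1$, its $\lfloor1/(m\epsilon^2)\rfloor$ coefficients of largest modulus (all of them if there are fewer).*

Note that $T_\epsilon w$ has finite degree for every $w\in\mathbb A_d$. The key estimate says that, on reachable states, $f$ turns the nonlinear vector fields into the linear ones of (2), up to the scalar factor $c$.

**Proposition 3.2.** *There is an absolute constant $C_3\ge1$ with the following property. Let $w$ be homogeneous of degree $m$, with at most $k/m$ non-zero coefficients if $m\ge1$. Let $\max(1,\log(2d))\le\tau\le k/C_3$. With probability at least $1-C_3e^{-\tau}$ we have $\|f(w)\|\le2(C_3\|\phi\|_\infty)^m|w|$ and, for all letters $j$ and all $x\in\mathcal R$,*
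$$\big|\langle f(w),X_0\rangle-w_\emptyset\big|+\big|\langle f(w),V_j(x)\rangle-c(\|x\|)\langle f(w^j),x\rangle\big|\le C\,(C_3\|\phi\|_\infty)^m\,|w|\sqrt{\tau/k}.$$

Integrating this estimate gives the main theorem. It involves the reweighted control
$$\tilde u_t=\int_0^tc(\|X_s(u)\|)\,du_s ,$$
which equals $u$ when $c\equiv1$.

**Theorem 3.3.** *There is an absolute constant $C_0$ with the following property. Suppose that $|c|\le2$ on $[0,R]$, and put*
$$\lambda=\max\big(\tfrac12,\,C_0\|\phi\|_\infty\big),\qquad\|w\|_\lambda=\sum_{m\ge0}\lambda^m|w_{[m]}|.$$
*Let $Q\subset\mathbb A_d$ be a set of $N$ elements with $\|w\|_\lambda<\infty$, let $0<\epsilon,\delta<1$, and let*
$$k\ge C_0\,\epsilon^{-2}\log(2dN/\delta).$$
*Then, with probability at least $1-\delta$, for all $w\in Q$, $u\in\mathcal U_L$ and $t\in[0,1]$,*
$$\big|\langle w,\mathrm{Sig}_t(\tilde u)\rangle-\langle f(T_\epsilon w),X_t(u)\rangle\big|\le C\epsilon\,\|w\|_\lambda .$$
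*On the same event $\|f(T_\epsilon w)\|\le2\|w\|_\lambda$ and $\|X_t(u)\|\le R$.*

Say that $w$ is *$\eta$-represented* if there is $\psi\in\mathbb R^k$ with
$$\sup_{u\in\mathcal U_L}\ \sup_{t\in[0,1]}\big|\langle w,\mathrm{Sig}_t(u)\rangle-\langle\psi,X_t(u)\rangle\big|\le\eta .$$
Call $\sigma$ a *rectifier of slope* $\alpha\ne0$ if $\sigma(z)-\sigma(-z)=2\alpha z$. The identity, ReLU, leaky ReLU, softplus, GELU, SiLU and their non-zero multiples are rectifiers.

**Theorem 3.4.** *Let $0<\eta\le\frac12$, $0<\delta<1$ and $M\ge1$. Let $Q\subset\mathbb A_d$ consist of $N$ elements with $|w|\le1$. With probability at least $1-\delta$, every $w\in Q$ is $\eta$-represented as soon as $k\ge\kappa\log(2dN/\delta)$, where $\kappa$ can be chosen as follows.*

1. *If $\sigma$ is a rectifier with $|\alpha|\ge2C_0$ and $b$ is symmetric, then $\kappa=C\eta^{-2}$.*
2. *If $\sigma$ is any rectifier and $b$ is symmetric, then $\kappa=C^M\eta^{-2}$ for $Q\subset\mathbb A_d^M$, and $\kappa=\eta^{-2-o(1)}$ as $\eta\to0$ for arbitrary $Q$. Here $C$ and the $o(1)$ term depend only on $K,L,\alpha$.*
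3. *If $\sigma=\tanh$, $b\sim N(0,\beta^2)$ with $\beta\ge1$, and $Q\subset\mathbb A_d^M$, then $\kappa=(C\beta)^{2M}\eta^{-2-CM/\beta^2}$, with $C$ depending only on $L$. For $\beta^2=1+\log(1/\eta)$ one can take $\kappa=(C\log(1/\eta))^M\eta^{-2}$.*
4. *If $\sigma$ is non-constant and $b\sim N(0,\beta^2)$ with $\beta>0$, then some finite $\kappa=\kappa(\sigma,\beta,L,\eta)$ works. It can be chosen so that, for $k\ge\kappa\log(2d/\delta)$, with probability at least $1-\delta$ all $w\in\mathbb A_d$ with $|w|\le1$ are $\eta$-represented simultaneously.*

The width in the first case cannot be improved by changing the reservoir.

**Theorem 3.5.** *Suppose that $n=\lfloor(L/4\eta)^2\rfloor$ lies in $[1,d]$. Let $\Xi:\mathcal U_L\to\mathbb R^k$ be any random map. Assume that for each $w$ of degree one with $|w|=1$, with probability at least $\frac12$ there is $\psi\in\mathbb R^k$ such that $|\langle w,\mathrm{Sig}_1(u)\rangle-\langle\psi,\Xi(u)\rangle|\le\eta$ on $\mathcal U_L$. Then*
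$$k\ge\frac{n\log(d/n)}{\log12}.$$
*In particular, for $d\ge n^2$ the width is at least an absolute multiple of $L^2\eta^{-2}\log d$.*

*Remark* 3.6. By linearity, in Theorem 3.4 every $w$ in the span of $Q$ is represented with error $\eta\|w\|_Q$, where $\|\cdot\|_Q$ is the norm of [1, Definition 3.1]. No $Q$-norm of the signature appears. If $Q$ consists of the words of length at most $M\le\epsilon^{-2}$, then $T_\epsilon$ acts trivially on $Q$. For rectifiers with symmetric biases and $\phi=1/\alpha$, Theorem 3.3 then bounds these coordinates of $\mathrm{Sig}_t(u)-f^*(X_t(u))$, in the form used in [1].

*Remark* 3.7. The results concern weights of variance $1/k$ and controls of finite length, and the constants grow exponentially in $KL$. Optimality is asserted only in the range $d\ge n^2$ of Theorem 3.5. We do not know whether the exponent for tanh at a fixed bias variance is optimal.

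## A Gaussian calculus

All constants in this appendix are absolute. We use symmetrization, Gaussian concentration, the Hoeffding, Bernstein and bounded differences inequalities, and the following facts from [9, Chapters 4, 7 and 8].

- **(F1)** The unit sphere of $\mathbb R^n$ has an $r$-net with at most $(1+2/r)^n$ points.
- **(F2)** A $k\times n$ matrix with $n\le k$ and independent centred normal entries of variance at most one has norm at most $C\sqrt k$ with probability at least $1-e^{-3k}$. Also $\mathbb P(\|A_i\|>4)\le e^{-2k}$.
- **(F3)** For finitely many points $z_\nu\in\mathbb R^{n+1}$ with $n\ge1$, real weights $\zeta_\nu$ and independent random signs $\varepsilon_\nu$,
$$\mathbb E\sup_{S}\Big|\sum_\nu\varepsilon_\nu\zeta_\nu1_{S}(z_\nu)\Big|\le C\sqrt n\,|\zeta|,$$
where $S$ runs over half-spaces. This is Dudley's inequality combined with the covering bound for a class of VC dimension $n+2$, applied to the measure with weights $\zeta_\nu^2/|\zeta|^2$.

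The first lemma is a form of Bolthausen's conditioning technique [10]. Consider a scheme with $n\le k$ steps, and let $\mathcal F_0$ be generated by $X_0$ and the biases. By the Gram–Schmidt procedure, choose an $\mathcal F_{r-1}$-measurable vector $v_r$ such that $\{v_q:q\le r,\ i_q=i_r\}$ is orthonormal and its span contains $z_r$. Put $g_r=A_{i_r}v_r$, and let $\mathcal F_r$ be generated by $\mathcal F_{r-1}$ and $g_r$. Then $A_{i_r}z_r$ is $\mathcal F_r$-measurable, so the construction can be continued. Let $P_i$ be the orthogonal projection onto the span of $\{v_r:i_r=i\}$, and let $P_i^\perp=\mathrm{id}-P_i$.

**Lemma A.1.** *The vectors $g_1,\dots,g_n$ have independent $N(0,1)$ entries and are independent of $\mathcal F_0$. Given $\mathcal F_n$, the family $(A_iP_i^\perp)_i$ has the law of $(A_i'P_i^\perp)_i$, where $A'$ is an independent copy of $A=(A_i)_i$.*

*Proof.* We use induction on $n$. Given $\mathcal F_{n-1}$, the vector $v_n$ is fixed and lies in the subspace on which $A_{i_n}$ still has its original Gaussian law. Its image therefore has independent $N(0,1)$ entries. It is independent of the restriction of $A_{i_n}$ to the orthogonal complement of $v_n$ in that subspace, and of the other matrices. ∎

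The second lemma is a uniform Bernstein inequality. The VC dimension of half-spaces is used in a related way in [11] to bound Lipschitz constants of ReLU networks.

**Lemma A.2.** *Let $(g_\nu,\beta_\nu,\zeta_\nu)\in\mathbb R^n\times\mathbb R\times\mathbb R$ be finitely many independent triples with $\mathbb E\exp(|\zeta_\nu|/\omega_\nu)\le2$. Put $Y(\theta)=\sum_\nu\zeta_\nu\,\sigma'(g_\nu\cdot\theta+\beta_\nu)$. For $\tau\ge n\ge1$, with probability at least $1-e^{-\tau}$,*
$$\sup_{\theta\in\mathbb R^n}|Y(\theta)-\mathbb EY(\theta)|\le CK\big(\sqrt\tau\,|\omega|+\tau|\omega|_\infty\big).$$

*Proof.* By Markov's inequality it suffices to bound the $L^\tau$ norm of the supremum. By (4) and Minkowski's inequality we may replace $\sigma'$ by the indicator of an interval $(z_0,\infty)$ and $K$ by one. Symmetrization, at the cost of a factor two, leads to
$$W=\sup_\theta\Big|\sum_\nu\varepsilon_\nu\zeta_\nu1_{\{g_\nu\cdot\theta+\beta_\nu>z_0\}}\Big|.$$
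Put $a=2\max(|\omega|_\infty,|\omega|/\sqrt\tau)$ and $S=\sum_\nu\min(\zeta_\nu^2/a^2,|\zeta_\nu|/a)$, and condition on the triples.

The terms with $|\zeta_\nu|>a$ contribute at most $aS$. The other weights have Euclidean norm at most $a\sqrt S$. By (F3) and bounded differences, their contribution has conditional $L^\tau$ norm at most $Ca\sqrt{\tau S}$. Hence $\|W\|_{L^\tau}\le Ca(\tau+\|S\|_{L^\tau})$.

For $x\ge0$ we have $e^{\min(x^2,x)}\le1+x^2e^x$ and $x^2\le8e^{x/2}$. Since $a\ge2\omega_\nu$, these give
$$\mathbb Ee^S\le\prod_\nu(1+16\omega_\nu^2/a^2)\le e^{4\tau}.$$
Thus $\|S\|_{L^\tau}\le C\tau$, and the claim follows. ∎

The third lemma bounds the scalar product of a Gaussian vector with a slowly varying function of itself. It rests on the finite-dimensional change of variables behind Ramer's formula [12]. The hypotheses are needed only on a subset.

**Lemma A.3.** *Let $\gamma$ be a standard Gaussian vector in a Euclidean space $E$, let $F:E\to E$ be $C^1$, and let $G\subset E$ be closed. Suppose that $F|_G$ is $\ell$-Lipschitz. Suppose also that at all points of $G$ we have $\|F\|\le1$, and $DF$ has operator norm at most $\ell$ and nuclear norm at most one. Then for $1\le\tau\le1/(4\ell^2)$,*
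$$\mathbb P\big(\gamma\in G,\ |\langle\gamma,F(\gamma)\rangle|>4\sqrt\tau\big)\le2e^{-\tau}.$$

*Proof.* The map $T=\mathrm{id}-\sqrt\tau F$ is injective on $G$. At points of $G$ the eigenvalues of $\sqrt\tau DF$ have modulus at most $\frac12$, and by Weyl's inequality their moduli sum to at most $\sqrt\tau$. Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, we get $|\det DT|\ge e^{-2\sqrt\tau}$. Changing variables,
$$1\ge\mathbb P(\gamma\in T(G))\ge\mathbb E\Big[1_G(\gamma)\exp\big(\sqrt\tau\langle\gamma,F(\gamma)\rangle-\tfrac\tau2-2\sqrt\tau\big)\Big].$$
By Markov's inequality the upper tail has probability at most $\exp(-4\tau+\frac\tau2+2\sqrt\tau)\le e^{-\tau}$. The same argument applies to $-F$. ∎

## B Quantized controlled ordinary differential equations

This appendix proves Proposition 2.4. Put $n_0=\lfloor k/\log(2d)\rfloor$. Let $U_0(x)=\mathbb EV_1(x)$, with the expectation taken at fixed $x$, and let $U_i=V_i-U_0$ for $i\ge1$. The field $U_0$ is deterministic, and all its coordinates equal $\mathbb E\sigma(\|x\|Z+b)$. So it is $K$-Lipschitz and $\|U_0(0)\|\le K$.

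**Lemma B.1.** *Let $n_0\ge1$. With probability at least $1-3e^{-k}$, for every $a\in\mathbb R^d$, both the Lipschitz constant of $\sum_{i=1}^da_iU_i$ and its norm at the origin are at most $C(|a|+|a|_1/\sqrt{n_0})$.*

*Proof.* Order the coordinates of $a$ by decreasing modulus and cut them into blocks of size $n_0$, as is standard in compressed sensing. The Euclidean norms of the blocks sum to at most $|a|+|a|_1/\sqrt{n_0}$. It therefore suffices to treat $a$ with $|a|=1$ and at most $n_0$ non-zero entries.

Let $J_i(x)=\mathrm{diag}(\sigma'(A_ix+b_i))A_i$. By integration along segments, the Lipschitz constant is at most $\sup_x\|\sum_ia_i(J_i(x)-\mathbb EJ_i(x))\|$. Let $g_{il}$ be $\sqrt k$ times row $l$ of $A_i$. For fixed $a$ and fixed $p,q\in\mathbb R^k$ with $|p|=|q|=1$,
$$\sqrt k\;p\cdot\sum_ia_iJ_i(x)q=\sum_{i,l}a_ip_l\,(g_{il}\cdot q)\,\sigma'\big(g_{il}\cdot x/\sqrt k+(b_i)_l\big).$$
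Let $\tau\ge k$, and split the sum in two.

- For the indices with $|a_ip_l|\le k^{-1/2}$, Lemma A.2 bounds the centred sum by $C\tau/\sqrt k$, uniformly in $x$, outside probability $e^{-\tau}$.
- There are at most $k$ other indices. By Cauchy–Schwarz their centred sum is at most $K\big((\sum(g_{il}\cdot q)^2)^{1/2}+\sqrt k\big)$. This is at most $C\sqrt\tau$ outside probability $e^{-\tau}$.

In addition, Hoeffding's inequality gives $|p\cdot\sum_ia_iU_i(0)|\le C\sqrt\tau$ outside probability $e^{-\tau}$.

Take $\frac16$-nets for $p$, for $q$, and for $a$ on each possible support. By (F1) there are at most $13^{2k}(13d)^{n_0}\le e^{11k}$ triples. Choose $\tau=12k$ and take a union bound. Multilinearity extends the bounds from the nets to the spheres at the cost of a factor two. ∎

*Proof of Proposition 2.4.* Let $\Omega_0$ be the event on which (5) and the conclusion of Lemma B.1 hold. We have $\mathbb P(\|X_0\|>2)\le e^{-k/2}$ and, by Markov's inequality, $\mathbb P(\|\sigma(b_i)\|>2K)\le2^ke^{-4k}$. Together with (F2) this gives $\mathbb P(\Omega_0^c)\le(2d+4)e^{-k/2}\le e^{-k/4}$ if $C_1$ is large. On $\Omega_0$ we have $\|V_i(x)\|\le4K(1+\|x\|)$, so Gronwall's lemma gives $\|x\|\le R$ on $\mathcal R$.

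*The schemes.* Let $x=X_t(u)$. Add the coordinate $u^0=\sum_{i\ge1}u^i$ and write $U(y)a=\sum_{i=0}^da_iU_i(y)$, so that $dX=U(X)\,du$. Let $\ell_i$ be the total variation of $u^i$. Relabel the letters so that $\ell_1\ge\ell_2\ge\dots$, and put $\ell_i=0$ for $i>d$.

Fix a dyadic $n$ and put $\rho_0=L/n$. For $1\le i\le n\wedge d$, let $\rho_i$ be the smallest multiple of $L/n^2$ that is strictly larger than $\ell_i(i/n)^{3/4}$. For $0\le i\le n\wedge d$, follow $u^i$ by a step function that starts at zero and jumps to the current value of $u^i$ whenever the two differ by $\rho_i$. The other coordinates never jump.

Coordinate $0$ jumps at most $n$ times. The others jump at most $\sum_{i\le n}(n/i)^{3/4}\le4n$ times in total. The jump sizes sum to at most $2L$.

List the jumps up to time $t$ as $\Delta_1,\dots,\Delta_q\in\mathbb R^{d+1}$, at times $t_1\le\dots\le t_q$. Each changes one coordinate, and ties are ordered arbitrarily. Put $t_0=0$, $t_{q+1}=t$ and
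$$y_0=X_0,\qquad y_r=y_{r-1}+U(y_{r-1})\Delta_r,\qquad x^n=y_q .$$
For a given list of jumps this is a scheme with at most $4n$ steps, since jumps of coordinate $0$ require no matrix product.

The list is determined by the ordered retained letters, their step sizes and a sequence of at most $5n$ signed letters. So there are at most $d^n(n^2+1)^{n\wedge d}(2d+3)^{5n}$ possible lists. Since $n^{n\wedge d}\le(ed)^n$, this is at most $(2d)^{C_1n}$. These lists define $\mathcal P_n$.

*The error.* Work on $\Omega_0$. The fields $U_i$ have linear growth, so $\|y_r\|\le C$ and $\sum_r\|y_r-y_{r-1}\|\le C$.

Let $\Sigma_r=\Delta_1+\dots+\Delta_r$ and $s\in[t_r,t_{r+1}]$. Coordinate $i$ of $a=\Sigma_r-u_s$ has modulus at most $\ell_i$, and at most $\rho_i$ if it is retained. By Lemma B.1, the Lipschitz constant of $U(\cdot)a$ and its norm at the origin are therefore at most $C\mathcal E_n$, where
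$$\mathcal E_n=\frac Ln+\frac L{\sqrt{n_0}}+\Big(\sum_{i\ge1}\ell_i^2\min(1,i/n)^{3/2}\Big)^{1/2}.$$
Let $y(\cdot)$ equal $y_r$ on $[t_r,t_{r+1})$. For $s\in[t_r,t_{r+1}]$, summation by parts gives
$$y_r-X_0-\int_0^sU(y)\,du=U(y_r)(\Sigma_r-u_s)-\sum_{l=1}^r\big(U(y_l)-U(y_{l-1})\big)(\Sigma_l-u_{t_l}).$$
The right side has norm at most $C\mathcal E_n$. Gronwall's lemma now gives $\|x-x^n\|\le C\mathcal E_n$.

*Summation.* The first two terms of $\mathcal E_n$ contribute at most $C$ to (6). For the third, group the indices into blocks $2^m\le i<2^{m+1}$. Its contribution is at most a constant times
$$\sum_{m\ge0}2^{m/2}\ell_{2^m}\sum_{n\text{ dyadic}}\sqrt n\,\min(1,2^{m+1}/n)^{3/4}\le C\sum_{m\ge0}2^m\ell_{2^m}\le2C\sum_{i\ge1}\ell_i\le 2CL.$$
This proves (6). ∎

## C Proofs

### C.1 Proof of Proposition 3.2

Both sides of the asserted inequalities are homogeneous of degree one in $w$ and of degree $m$ in $\phi$. So assume $|w|=1$ and $\|\phi\|_\infty=1$, with $w=1$ if $m=0$. Put
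$$h_i=f(w^i),\qquad D_j(x)=\langle f(w),V_j(x)\rangle-c(\|x\|)\langle h_j,x\rangle .$$
For $m\ge1$ we have $f(w)=\sum_iB_ih_i$. Families such as $h=(h_i)_i$ carry the norm $\|h\|^2=\sum_i\|h_i\|^2$.

Let $C_2\ge4$ be an absolute constant, fixed in the next lemma, and put $\Theta=2(m+1)C_2^m$. For $1\le r\le r'\le m$, let $\mathcal T_{r,r'}$ be the set of subwords $i_r\dots i_{r'}$ of words in the support of $w$. Let $\Omega_w$ be the event that (5) holds and
$$\Big\|\sum_{I\in\mathcal T_{r,r'}}a_IB_I\Big\|\le C_2^{\,r'-r+1}|a|\qquad\text{for all }r,r'\text{ and all coefficients }a. \tag{7}$$
This is a finite-dimensional inequality of Haagerup type [13]. On $\Omega_w$, both $\|f(w)\|$ and $\|h\|$ are at most $2C_2^m$.

**Lemma C.1.**

1. *For a suitable $C_2$, (7) fails with probability at most $k^2e^{-k}$.*
2. *Fix $X_0$, the biases and unit vectors $p_i$. Suppose that $A$ and $A'$ both satisfy (5) and (7), and that $A_i-A_i'=p_i\langle q_i,\cdot\rangle$. Then $\|h(A)-h(A')\|\le\Theta\|q\|$. The derivative of $h$ at $A$ along such perturbations, as a linear map of $q$, has operator norm at most $\Theta$ and nuclear norm at most $\Theta\sqrt k$.*

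*Proof.* (1) Fix $\mathcal T=\mathcal T_{r,r'}$ and a unit vector $v$. Compute $B_Jv$ for all non-empty prefixes $J$ of words in $\mathcal T$, in order of increasing length. By the sparsity of $w$, this is a scheme with at most $k$ steps.

Apply Lemma A.1, and then apply (F2), conditionally on the biases, to the matrix with columns $\Phi_{i_q}g_q$. Outside probability $e^{-3k}$ this gives
$$\Big\|\sum_iB_iy_i\Big\|\le\frac{C_2}2\Big(\sum_i\|y_i\|^2\Big)^{1/2}\qquad\text{whenever }y_i=P_iy_i\text{ for all }i.$$
For prefixes of a fixed length, $\sum_{J,i}a_{Ji}B_{Ji}v=\sum_iB_i\big(\sum_Ja_{Ji}B_Jv\big)$, and the inner sum lies in the range of $P_i$. By induction on the length,
$$\Big\|\sum_{I\in\mathcal T}a_IB_Iv\Big\|\le(C_2/2)^{r'-r+1}|a|\qquad\text{for all }a.$$
A union bound over a $\frac12$-net of at most $5^k$ vectors $v$ gives (7) for $\mathcal T$ outside probability $e^{-k}$. There are at most $m^2\le k^2$ pairs $(r,r')$.

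(2) By telescoping,
$$h_i(A)-h_i(A')=\sum_{r=0}^{m-2}\sum_{j=1}^d\sum_{H}a_{jHi}\,B_H\Phi_jp_j,\qquad a_{jHi}=\Big\langle q_j,\sum_Jw_{JjHi}B_J'X_0\Big\rangle,$$
where $J$ has length $r$ and $H$ has length $m-2-r$. By (7) for $A'$,
$$|a_{jHi}|\le2C_2^r\|q_j\|\Big(\sum_Jw_{JjHi}^2\Big)^{1/2}.$$
By (7) for $A$, the terms with fixed $r$ and $j$ form a family indexed by $i$ of norm at most
$$C_2^{m-2-r}\Big(\sum_{H,i}a_{jHi}^2\Big)^{1/2}\le2C_2^{m-2}\|q_j\|\Big(\sum_{J,H,i}w_{JjHi}^2\Big)^{1/2}.$$
Summing over $j$ by Cauchy–Schwarz and then over $r$ gives at most $\Theta\|q\|$.

The derivative is given by the same formula with $A'=A$, so it obeys the same bound. It is also a sum, over $r$ and the words $I$ in the support of $w$, of rank-one maps of norm at most $2\cdot4^m|w_I|$. Since $|w|_1\le\sqrt k$, its nuclear norm is at most $\Theta\sqrt k$. ∎

Next we show that the part of the matrices which a scheme has not examined contributes little, even though $h$ depends on it.

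**Lemma C.2.** *Let $m\ge1$ and $1\le\tau\le k/4$. In the setting of Lemma A.1, with $n=0$ allowed, let $y\in\mathbb R^k$ be $\mathcal F_n$-measurable. On $\Omega_w$, outside an event of probability $2e^{-\tau}$,*
$$\Big|\sum_i\langle B_iP_i^\perp h_i,y\rangle\Big|\le4\Theta\|y\|\sqrt{\tau/k}.$$

*Proof.* Condition on $\mathcal F_n$ and assume $y\ne0$. Write $\Phi_iy=\rho_i\|y\|p_i$ with $\|p_i\|=1$ and $0\le\rho_i\le1$. Put $\gamma_i=\sqrt k\,P_i^\perp A_i^\top p_i$. By Lemma A.1, $\gamma$ is a standard Gaussian vector in $E=\bigoplus_i\ker P_i$, and
$$A_i=A_i^0+k^{-1/2}p_i\langle\gamma_i,\cdot\rangle$$
with $A^0$ independent of $\gamma$.

Condition on $A^0$ as well. Then $F_i(\gamma)=\rho_iP_i^\perp h_i/\Theta$ defines a polynomial map on $E$, and $\Omega_w$ corresponds to a closed set $G\subset E$. By Lemma C.1(2), the hypotheses of Lemma A.3 hold with $\ell=k^{-1/2}$. The sum to be bounded equals $k^{-1/2}\Theta\|y\|\langle\gamma,F(\gamma)\rangle$. ∎

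**Lemma C.3.** *Let $x,x'$ be the outputs of two schemes with $n-2$ steps in total, let $j$ be a letter, and let $n\le\tau\le k/4$. On $\Omega_w$, outside an event of probability $3e^{-\tau}$,*
$$|D_j(x)-D_j(x')|\le C\Theta\sqrt{\tau/k}\;\|x-x'\|.$$

*Proof.* Run both schemes, then compute $A_jx$ and $A_jx'$, and apply Lemma A.1 to these $n$ steps. Put $\xi_0=X_0$ and $\xi_r=\Phi_{i_r}g_r$ for $r\ge1$. For $\theta\in\mathbb R^{n+1}$ supported on $\{r\ge1:i_r=j\}$ define
$$z(\theta)=\sum_{r\ge1}\theta_rg_r+b_j,\qquad\Psi(\theta)=\big(\langle\xi_r,\sigma(z(\theta))\rangle\big)_{r=0}^n-c(|\theta|)\,\theta .$$
Gaussian integration by parts gives $\mathbb E\Psi(\theta)=0$ for every fixed $\theta$.

Consequently, the Lipschitz constant of $\Psi$ is at most the supremum, over $\theta$ and Euclidean unit vectors $a,q$ (with $q$ supported like $\theta$), of the deviation from its mean of
$$\frac1k\sum_{l=1}^k\Big(\sum_ra_r\xi_r\Big)_l\Big(\sum_{r\ge1}q_rg_r\Big)_l\,\sigma'\big(z(\theta)_l\big).$$
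The data belonging to different $l$ are independent. Given the biases, the first two factors are centred normal with variance at most one. So Lemma A.2 applies with $\omega_l=C/k$. We use it at level $10\tau$, together with $\frac14$-nets for $a$ and $q$, which contain at most $9^{2n+1}\le e^{7\tau}$ pairs. It follows that $\Psi$ is $C\sqrt{\tau/k}$-Lipschitz outside probability $e^{-\tau}$.

Now let $\theta,\theta'$ be the coordinates of $x,x'$ in the orthonormal system $\{v_r:i_r=j\}$. Then $V_j(x)=\sigma(z(\theta))$, $\|x\|=|\theta|$ and $\|x-x'\|=|\theta-\theta'|$.

If $m\ge1$, put $a_0=0$ and $a_r=\langle h_{i_r},v_r\rangle$. Then $\sum_iB_iP_ih_i=\sum_ra_r\xi_r$, $\langle h_j,x\rangle=a\cdot\theta$ and $|a|\le\|h\|\le\Theta$. Therefore
$$D_j(x)-D_j(x')=a\cdot\big(\Psi(\theta)-\Psi(\theta')\big)+\sum_i\big\langle B_iP_i^\perp h_i,\,V_j(x)-V_j(x')\big\rangle .$$
The first term is controlled by the Lipschitz bound on $\Psi$. For the second, apply Lemma C.2 to $y=V_j(x)-V_j(x')$, which is $\mathcal F_n$-measurable and has norm at most $4K\|x-x'\|$ on $\Omega_w$.

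If $m=0$, the same identity holds with $a=(1,0,\dots,0)$ and no second term. ∎

We can now prove the proposition. Work on $\Omega_0\cap\Omega_w$, whose complement has probability at most $e^{-k/4}+k^2e^{-k}$.

*Initial terms.* Outside probability $2e^{-\tau}$,
$$|\langle f(w),X_0\rangle-w_\emptyset|+\max_j|D_j(0)|\le C\Theta\sqrt{\tau/k}. \tag{8}$$
For $m\ge1$ this is Lemma C.2 at level $2\tau$, with $n=0$ and $y\in\{X_0,\sigma(b_1),\dots,\sigma(b_d)\}$. For $m=0$, apply Bernstein's inequality to $\|X_0\|^2-1$, and note that $\langle X_0,\sigma(b_j)\rangle$ is conditionally centred normal with variance $\|\sigma(b_j)\|^2/k$.

*Chaining.* Put $\tau_n=(2C_1+8)n\tau$, and let $n_*$ be the largest dyadic $n$ with $\tau_n\le k/4$. It exists if $C_3$ is large, and it satisfies $k/(C\tau)\le n_*\le k/\log(2d)$. Let $\mathcal P_{1/2}$ consist of the scheme with no steps and output $x^{1/2}=0$.

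For every dyadic $1\le n\le n_*$, apply Lemma C.3 at level $\tau_n$ to all letters and all pairs in $\mathcal P_n\times\mathcal P_{n/2}$. Each application involves at most $8n\le\tau_n$ steps, and there are at most $e^{(2C_1+1)n\tau}$ applications. The total failure probability is at most $\sum_n3e^{-7n\tau}\le e^{-\tau}$.

For $x\in\mathcal R$, take $x^n$ from Proposition 2.4. By (6), (8) and $\|x\|\le R$,
$$|D_j(x^{n_*})|\le C\Theta\sqrt{\tau/k}\,\Big(1+\sum_{n\le n_*}\sqrt n\,\|x^n-x^{n/2}\|\Big)\le C\Theta\sqrt{\tau/k}.$$

*The last step.* In orthonormal coordinates, the map $x\mapsto c(\|x\|)x$ is $\theta\mapsto\mathbb E[\phi(b)\,g\,\sigma(g\cdot\theta+b)]$ with $g$ standard Gaussian. It is $K$-Lipschitz by Cauchy–Schwarz. Hence $D_j$ is $C\Theta$-Lipschitz. By (6), $\|x-x^{n_*}\|\le C/\sqrt{n_*}\le C\sqrt{\tau/k}$, so $|D_j(x)|\le C\Theta\sqrt{\tau/k}$.

Since $\Theta\le2(2C_2)^m$, the proposition follows for a sufficiently large absolute $C_3$. ∎

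### C.2 Proof of Theorem 3.3

*Proof.* Put $\tau=\log(4C_3dN/\delta)$. Choose $C_0\ge2C_3$ so large that the hypothesis on $k$ implies $k\ge2C_3\epsilon^{-2}\tau$ and $\mathbb P(\Omega_0^c)\le\delta/2$.

For $w\in Q$ and $m\le\epsilon^{-2}$, let $v=(T_\epsilon w)_{[m]}$. Apply Proposition 3.2 at level $(m+1)\tau\le k/C_3$ to every $v^H$ with $H$ of length at most $m$. These elements are sparse enough because $\epsilon^{-2}\le k$. There are at most $(2d)^m$ of them, so the total failure probability is at most
$$N\sum_{m\ge0}(2d)^mC_3e^{-(m+1)\tau}\le\delta/2 .$$
Work on $\Omega_0$ and outside these exceptional events. Since $C_3\|\phi\|_\infty\le\lambda/2$, the bound on $\|f(T_\epsilon w)\|$ follows at once. Also $\|X_t(u)\|\le R$, so $\tilde u\in\mathcal U_{2L}$.

Fix $w$, $m$ and $u$. For $0\le r\le m$ let
$$E_r(t)=\max_{H\text{ of length }m-r}\big|\langle f(v^H),X_t(u)\rangle-\langle v^H,\mathrm{Sig}_t(\tilde u)\rangle\big|,$$
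and put $E_{-1}=0$. Pair (1) with $f(v^H)$ and subtract (2) for $\tilde u$. Since $(v^H)^j=v^{jH}$ and $|v^H|\le|v|$, Proposition 3.2 gives
$$E_r(t)\le C\epsilon\sqrt{m+1}\,(\lambda/2)^r|v|+2\int_0^tE_{r-1}(s)\,|\dot u_s|_1\,ds .$$
Iterating, and using $\lambda\ge\frac12$ and $\sqrt{m+1}\le2^m$, we obtain
$$E_m(t)\le C\epsilon\sqrt{m+1}\,|v|\sum_{r=0}^m(\lambda/2)^{m-r}\frac{(2L)^r}{r!}\le Ce^{8L}\epsilon\,\lambda^m|w_{[m]}|.$$

It remains to account for $T_\epsilon$. In every degree $m\ge1$, including $m>\epsilon^{-2}$, each discarded coefficient has modulus at most $\sqrt m\,\epsilon|w_{[m]}|$. By (3), the discarded part of degree $m$ contributes at most
$$\sqrt m\,\epsilon\,|w_{[m]}|\frac{(2L)^m}{m!}\le C\epsilon\,2^{-m}|w_{[m]}|\le C\epsilon\lambda^m|w_{[m]}| .$$
Summing both estimates over $m$ proves the theorem. ∎

### C.3 Proof of Theorem 3.4

*Proof of (1) and (2).* For a rectifier, $\sigma'(z)+\sigma'(-z)=2\alpha$ almost everywhere. For $r>0$ the variable $rZ+b$ is symmetric and has a density. So $\phi\equiv1/\alpha$ gives $c\equiv1$ and $\tilde u=u$.

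If $|\alpha|\ge2C_0$, then $\lambda=\frac12$ and $\|w\|_\lambda\le2$. Theorem 3.3 with $\epsilon=\eta/C$ proves (1).

For general $\alpha$ and $w\in\mathbb A_d^M$ we have $\|w\|_\lambda\le C^M$, which proves the first claim of (2). For arbitrary $w$, truncate at the least $M\ge1$ with $\sum_{m>M}L^m/m!\le\eta/2$ and use (3). Then $M=o(\log(1/\eta))$, so $C^M=\eta^{-o(1)}$. ∎

For the remaining cases, suppose that $|c-1|\le\vartheta\le1$ on $[0,R]$ and that $\|X_t(u)\|\le R$ for all $t$. Comparing the iterated integrals gives
$$|\mathrm{Sig}_t(\tilde u)-\mathrm{Sig}_t(u)|_1\le\sum_m\big((1+\vartheta)^m-1\big)\frac{L^m}{m!}\le\vartheta Le^{2L}. \tag{9}$$
Let $p$ denote the density of $b$.

*Proof of (3).* We can take $K=2$ for every $\beta$. For an integer $n\ge1$ consider the differential operator
$$\mathcal D=\prod_{j=1}^n\Big(1-\frac{\partial^2}{4j^2}\Big).$$
It preserves integrals. The identity $(1-\partial^2/q^2)\,\mathrm{sech}^q=(1+1/q)\,\mathrm{sech}^{q+2}$ then shows that
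$$\mathcal D\big(\tfrac12\mathrm{sech}^2\big)=\tfrac12\prod_{j=1}^n\Big(1+\frac1{2j}\Big)\mathrm{sech}^{2n+2}$$
is a probability density. A random variable $S$ with this density satisfies
$$\mathbb P(|S|>n/2)\le2^n\,\mathrm{sech}^{2n}(n/2)\le8^ne^{-n^2}.$$

Let $\chi=\mathcal D(\pi^{-1/2}e^{-z^2})$ and $\phi=(1_{[-n,n]}*\chi)/(2p)$. Moving $\mathcal D$ onto $\sigma'=\mathrm{sech}^2$ gives
$$c(r)=\mathbb P\big(|S+Z'/\sqrt2+rZ|\le n\big),$$
where $Z'$ is standard normal and $S,Z,Z'$ are independent. Hence $|c-1|\le Ce^{-n^2/C}$ on $[0,R]$.

We next bound $\phi$. The Fourier transform of $\chi$ is $e^{-\xi^2/4}\prod_{j\le n}(1+\xi^2/(4j^2))$. By the product formula for $\sinh$, the product has modulus at most $e^{\pi|\xi|/2}$ for complex $\xi$. Shifting the inversion integral to $\mathrm{Im}\,\xi=2z$ yields
$$|\chi(z)|\le Ce^{-z^2+\pi|z|}\le Ce^{-3z^2/4},$$
uniformly in $n$. Since $z^2\le\frac43(z-y)^2+4y^2$ and $\beta\ge1$,
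$$|\phi(z)|\le C\beta\int_{-n}^ne^{z^2/(2\beta^2)-3(z-y)^2/4}\,dy\le C\beta\,e^{2n^2/\beta^2}.$$

Choose $n$ with $n^2\le C\log(1/\eta)$ so that the right side of (9) is at most $\eta/2$. Then $\|w\|_\lambda\le(C\beta\eta^{-C/\beta^2})^M$ on $Q$. Theorem 3.3 with $\epsilon=\eta\,(C\beta\eta^{-C/\beta^2})^{-M}$, for a larger $C$, gives the claim. ∎

*Proof of (4).* We first show that $c$ can be made uniformly close to $1$ on $[0,R]$. If $\sigma$ is affine, a constant $\phi$ gives $c\equiv1$. Otherwise $\sigma''$ is a non-zero finite measure.

The functions $c$ arising from $\phi\in C_c^\infty(\mathbb R)$ form a subspace of $C[0,R]$. Let $\nu$ be a finite signed measure on $[0,R]$ that annihilates it, and put $\rho=\int N(0,r^2)\,\nu(dr)$. Since $\phi p$ runs through $C_c^\infty(\mathbb R)$, we get $\rho*\sigma'=0$, and hence $\rho*\sigma''=0$. Thus the entire function $\hat\rho$ vanishes on the non-empty open set where $\widehat{\sigma''}\ne0$, and so it vanishes everywhere. In particular $\nu([0,R])=\hat\rho(0)=0$. By the Hahn–Banach theorem, $1$ lies in the closure of the subspace.

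Choose $\phi$ and $M$, independently of $d$, such that the right side of (9) and $\sum_{m>M}L^m/m!$ are both at most $\eta/4$. Apply Theorem 3.3 to the at most $(2d)^M$ words of length at most $M$, with $\epsilon$ so small that each error is at most $\eta^2e^{-L}/16$. This needs only $k\ge\kappa\log(2d/\delta)$, with $\kappa$ independent of $d$ and $\delta$.

Given any $w$ with $|w|\le1$, let $w'$ retain the coefficients of degree at most $M$ whose modulus exceeds $\eta e^{-L}/4$. Then $|w'|_1\le4e^L/\eta$, and $|\langle w-w',\mathrm{Sig}_t(u)\rangle|\le\eta/2$ by (3). The readout $\psi=\sum_Iw'_If(T_\epsilon e_I)$ reproduces $\langle w',\mathrm{Sig}_t(\tilde u)\rangle$ within $\eta/4$. By (9), replacing $\tilde u$ by $u$ costs at most another $\eta/4$. ∎

### C.4 Proof of Theorem 3.5

*Proof.* We use a volume comparison of the kind familiar from the theory of widths [14]. Let $u^{(j)}$ be the straight control of length $L$ in coordinate direction $j$. As $\psi$ varies, the vectors $(\langle\psi,\Xi(u^{(j)})\rangle)_{j\le d}$ form a subspace $E\subset\mathbb R^d$ of dimension at most $k$.

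For $S\subset\{1,\dots,d\}$ with $n$ elements, take $w=n^{-1/2}\sum_{j\in S}e_j$. Its values on these controls form the vector $a1_S$, where $a=L/\sqrt n\ge4\eta$. By averaging over $S$, there is a realization of $\Xi$ for which at least half of the vectors $a1_S$ have an approximation in $E$ within $a/4$ in the supremum norm.

These approximations have norm at most $5a/4$ and mutual distance at least $a/2$. The open balls of radius $a/4$ around them in $E$ are therefore disjoint and lie in the ball of radius $3a/2$. Comparing volumes in $E$ gives
$$\frac12\binom dn\le6^k .$$
Hence $(d/n)^n\le12^k$, which is the assertion. ∎
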